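# The Price of Static Subgroups in Social-Aware VR Shopping

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Social-aware VR Group-Item Configuration (SVGIC) problem of Ko et al., each of $n$ users is shown $k$ of $m$ items, and the subgroups that view an item together may change at every slot. We ask how much this freedom is worth. Suppose that a visit has at most $t$ phases, that the partition of the users is fixed within each phase, and that social utility is earned only inside parts. For all $n$ and all $t\le k\le m$, we determine the worst-case loss factor up to an absolute constant. For static subgroups ($t=1$) it is $\Theta(\min\{k,m/k,n^{2/3}\})$, and its supremum over $k$ and $m$ is $(1+o(1))(3n/4)^{2/3}$. With enough slots and items, the loss falls to $\Theta(\sqrt n)$ at $t=\sqrt n$ and stays there for every larger polynomial $t$. It becomes constant only when $t$ is exponential in $n$. On every social network of degeneracy $d$, the worst-case static loss lies between $\Omega(d^{2/3})$ and $2d+1$, and both orders are attained.

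## 1 Introduction

A virtual store can show different products to different customers on the same shelf. Ko, Lai, Shuai, Yang, Lee and Yu [1] use this feature for group shopping. In their SVGIC problem, a user gains from each item that she likes, and gains more when friends see it at the same slot. Her companions can differ from one slot to the next.

This flexibility separates SVGIC from the *subgroup approach*, which partitions the users once and gives each part one list of items. Theorem 1 of [1] shows that two particular partitions, the single group and the singletons, can lose a factor of order $n$. Other static partitions are compared with SVGIC only through examples and experiments with heuristics. It therefore remains unclear how much the *best* static partition loses. Ko et al. also note that frequent subgroup changes disrupt conversation [1, Section 5], so it matters whether a few changes can recover the loss.

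**Example 1 (Illustrative Example).** Four friends visit three slots. Each of the six pairs gains one unit from viewing an item specific to that pair. The three perfect matchings, one per slot, collect all 6 units. With two phases the optimum is 4, and with a static partition it is 3. ∎

We call the worst-case ratio between the unrestricted optimum and the $t$-phase optimum the *price of $t$ phases*. Our contributions are the following.

- We determine the price up to an absolute constant, jointly in $n,m,k$ and $t$ (Theorem 1). Table 1 shows its dependence on $t$.
- For static subgroups, we find the exact worst case in terms of $k$ alone, and the exact leading constant in terms of $n$ alone (Theorem 2).
- We prove a lower bound for every social network in terms of its degeneracy. In particular, static subgroups lose only a bounded factor on a class of networks if and only if the class has bounded degeneracy (Theorem 3).
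- We show that a polynomial budget on the edit distance proposed in [1] can cost a factor $\Omega(\sqrt n)$ (Corollary 1).

| Number of phases | Price |
|---|---|
| $t=1$ | $(1+o(1))(3n/4)^{2/3}$ |
| $t\le\sqrt n$ | $\Theta((n^2/t)^{1/3})$ |
| $t=n^a$, fixed $a\ge 1/2$ | $\Theta(\sqrt n)$ |
| $t=2^{n^a}$, fixed $0<a<1$ | $\Theta(\sqrt{n^{1-a}\log n})$ |
| $t=2^{\Omega(n)}$ | $\Theta(1)$ |

*Table 1: The worst case over all numbers of slots and items.*

Section 2 discusses earlier work. Section 3 states the main theorem and proves its lower bound, and Section 4 proves its upper bound. Section 5 contains the remaining results, and Section 6 concludes.

## 2 Related Work

**Group Recommendation and Formation.** The closest work is [1], which introduces SVGIC and gives a 4-approximation for it. Basu Roy, Lakshmanan and Liu [2] partition users into a bounded number of groups, each with one top-$k$ list. Catalog segmentation [3] has a similar structure. These two works optimize static solutions and have no pairwise social term. We know of no earlier bound comparing SVGIC with the best static partition, or with a bounded number of partitions.

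**Scheduling with Few Configurations.** Towles and Dally [4] schedule a switch with few matchings by splitting each demand into a coarse part and a remainder. Section 4.2 borrows this split. Our setting also has parts of arbitrary size and forbids showing a user the same item twice. Eisenbrand and Shmonin [5] show that a point of an integer cone has a representation with few distinct generators. Section 4.3 applies their exchange argument to partitions.

## 3 Problem Formulation and Lower Bounds

### 3.1 Problem Formulation

An SVGIC instance has a network $G=(V,E)$ on $n$ users, $m$ items, and $k\le m$ slots. We treat friendships as undirected edges and absorb the parameter $\lambda$ of [1] into nonnegative weights
$$p_u^c=(1-\lambda)\,\mathrm p(u,c),\qquad w_{uv}^c=\lambda\,(\tau(u,v,c)+\tau(v,u,c)).$$
The value of showing item $c$ to a set $S$ of users is
$$\mathrm{val}(S,c)=\sum_{u\in S}p_u^c+\sum_{e\in E,\ e\subseteq S}w_e^c .$$

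A *configuration* shows each user $k$ distinct items, one per slot. At each slot, the users who see the same item form a subgroup, and these subgroups form the *induced partition*. The utility is the sum of $\mathrm{val}$ over all slots and subgroups. Its maximum is $\mathrm{OPT}$.

**Definition 1 ($t$-Phase Configuration).** A $t$-phase configuration consists of a configuration, a division of the slots into at most $t$ intervals called *phases*, and a partition of $V$ for each phase. At every slot of a phase, all members of a part $S$ must see the same item $c$, and the part earns $\mathrm{val}(S,c)$. The maximum total earning is $\mathrm{OPT}_t$.

Thus $\mathrm{OPT}_1$ is the optimum of the subgroup approach, and $\mathrm{OPT}_1\le\mathrm{OPT}_2\le\dots\le\mathrm{OPT}_k=\mathrm{OPT}$.

Parts behave like separate rooms. Two of them may see the same item, but they earn nothing from each other. A configuration whose induced partition changes at most $t-1$ times is a $t$-phase configuration of the same utility. Hence all our lower bounds also apply to that stricter notion.

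**Definition 2 (Price of $t$ Phases).** Let $\rho_t(n,m,k)$ be the supremum of $\mathrm{OPT}/\mathrm{OPT}_t$ over instances with parameters $n,m,k$, where $0/0=1$.

Define
$$f(n,t)=\begin{cases}(n^2/t)^{1/3},& t\le\sqrt n,\\[2pt] \sqrt{z(1+\ln z)}\ \text{ with } z=\max\{1,\,n/\ln t\},& t>\sqrt n.\end{cases}$$

**Theorem 1.** *For all $n\ge1$ and $1\le t\le k\le m$,*
$$\rho_t(n,m,k)=\Theta\Big(\min\Big\{\frac kt,\ \frac mk,\ f(n,t)\Big\}\Big),$$
*with absolute implied constants. The lower bound holds on the complete network, with zero preferences and $w_e^c\in\{0,1\}$.*

### 3.2 The Lower Bound

We need two lemmas. Write $y^+=\max\{y,0\}$.

**Lemma 1.** *Let $\theta,\eta\ge0$. If $\sum_c(\mathrm{val}(S,c)-\theta|S|)^+\le\eta|S|$ for every $S\subseteq V$, then $\mathrm{OPT}_t\le n(k\theta+t\eta)$.*

*Proof.* In a phase with $\ell$ slots, a part $S$ sees $\ell$ distinct items and so earns at most $(\ell\theta+\eta)|S|$. Sum over parts and phases. ∎

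**Lemma 2.** *Let $n\ge4$ and $2\le R\le f(n,t)/2$. Put $\beta=n/R^2$ and $x(s)=32\sqrt{\beta s}$. Then:*

1. *$\beta\ge n^{-1/3}$, and in particular $R\le n$.*
2. *If $\beta<1$, then $t\le\beta^2R$.*
3. *If $\max\{\beta,1/\beta\}\le s\le n$, then $tR^2\le(16n/s)^{x(s)/4}$.*

*Proof.* The logarithm of the right side of the last inequality is $\varphi(s)=8\sqrt{\beta s}\,\ln(16n/s)$, which increases on $(0,n]$.

If $t\le\sqrt n$, then $tR^3\le n^2$. This gives claims 1 and 2. Moreover,
$$\varphi(s)\ge\varphi(1/\beta)=8\ln(16n\beta)\ge2\ln n\ge\ln(tR^2).$$

Let $t>\sqrt n$, and write $f=f(n,t)$. Since $f\ge4$, we have $z=n/\ln t<2n/\ln n$. Hence $1+\ln z\le2\ln n$, so $f^2\le4n$ and $\beta\ge1$. This gives claims 1 and 2. The function $(1+\ln y)/y$ decreases for $y\ge1$, and $f^2\ge z$. Therefore
$$\beta(1+\ln R^2)\ge n(1+\ln f^2)/f^2\ge n/z=\ln t.$$
It follows that $\varphi(s)\ge\varphi(\beta)=8\beta\ln(16R^2)\ge\ln(tR^2)$. ∎

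*Proof of the lower bound in Theorem 1.* Let $R=\lfloor\min\{k/t,\ m/k,\ f(n,t)/2\}\rfloor$. If $n<4$ or $R<2$, the claim follows from $\rho_t\ge1$. Otherwise, use the notation of Lemma 2 and put
$$g=n/R=\beta R\ge1,\qquad q=\lfloor k/(tR)\rfloor\ge k/(2tR).$$

*The instance.* Draw $tR$ independent uniform colorings $V\to[R]$, arranged in $t$ blocks of $R$ colorings. They have $tR^2$ color classes in total. Create $q$ items, called copies, for each class. This uses at most $kR\le m$ items, and all other items are worthless.

Call a class *small* if it has at most $4g$ users. For each pair $e$ and each block, *credit* $e$ to the first small class in that block that contains it, if there is one. Set $w_e^c=1$ if $c$ is a copy of a class to which $e$ is credited. All other weights are zero.

*The unrestricted optimum.* Let $Z\le t\binom n2$ be the number of credits. Give each coloring $q$ slots, in which every user sees the copies of her own class, and fill any remaining slots arbitrarily. This shows $\mathrm{OPT}\ge qZ$.

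Given that a pair is monochromatic, its class is small with probability at least $1/2$, by Markov's inequality. So a pair is credited in a block with probability at least $1-(1-\frac1{2R})^R>0.39$. Consequently $Z\ge\frac t4\binom n2$ with probability at least $0.14/0.75>1/6$. In that event,
$$\mathrm{OPT}\ge qtn^2/16.\tag{1}$$

*Rich classes.* For a set $S$ of size $s\ge1/\beta$, call a class $B$ *rich* if $|B\cap S|\ge x$, where $x=x(s)\ge32$. We claim that, with probability greater than $5/6$, every such $S$ satisfies
$$\sum_{B\text{ rich}}|B\cap S|\le4s.\tag{2}$$

Suppose that the sum is $I>4s$ and has $r$ terms. Then $I\ge32$ and $r\le I/x$. Also $x\le s$, which implies $s\ge\beta$, so Lemma 2 applies. For fixed $s,I,r$, take a union bound over the set, the classes and the $I$ incidences. The probability is at most
$$\binom ns(tR^2)^r\binom{rs}{I}R^{-I}
\le\Big(\frac{\mathrm en}s\Big)^{I/4}\Big(\frac{16n}s\Big)^{I/4}\Big(\frac{\mathrm es}{xR}\Big)^I
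=\Big(\frac{\mathrm e^{5/4}}{16}\Big)^I<4^{-I},$$
where we used $s/(xR)=\sqrt{s/n}/32$. Since $s,r\le I$ and $\sum_{I\ge32}I^24^{-I}<1/6$, the claim follows. Fix colorings that satisfy both (1) and (2).

*The $t$-phase optimum.* We apply Lemma 1 with $\theta=512\beta$ and $\eta=8qg$. Let $s=|S|\ge1$.

- If $s<1/\beta$, then $\beta<1$. Each pair has at most $t$ credits, so Lemma 2 gives $\sum_c\mathrm{val}(S,c)\le qts^2/2\le qgs/2$.
- If $s\ge1/\beta$, a copy of a class that is not rich has value at most $x^2/2=\theta s$. Only small classes have credits, so a copy of any class $B$ has value at most $2g|B\cap S|$. By (2), the rich classes contribute at most $8qgs$.

Therefore $\mathrm{OPT}_t\le n(512\beta k+8qgt)\le1032\,nqgt$. Together with (1), this gives $\mathrm{OPT}/\mathrm{OPT}_t=\Omega(n/g)=\Omega(R)$. ∎

## 4 Algorithm Design

We now convert an optimal configuration $\mathbf A$ into one with few phases. The conversions in Sections 4.1 and 4.2 work for any given configuration, with its utility in place of $\mathrm{OPT}$, and take randomized polynomial time. We make no running-time claim for Section 4.3.

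### 4.1 Simple Conversions

Let $V_c$ be the set of users who see $c$ in $\mathbf A$, so that $\sum_c|V_c|=nk$. A *meeting* is a pair $(e,c)$ such that both ends of the edge $e$ see $c$ at the same slot of $\mathbf A$. Its weight is $w_e^c$. The utility of $\mathbf A$ is its preference utility plus the total weight of its meetings.

**Lemma 3.**

1. *The preference utility of $\mathbf A$ is at most $\mathrm{OPT}_1$.*
2. *For $r\ge1$, any set of at most $kr$ items contributes at most $r\,\mathrm{OPT}_1$ to $\mathbf A$. In particular, $\mathrm{OPT}\le(m/k)\mathrm{OPT}_1$. For $0<g\le n$, the items with $|V_c|>g$ contribute at most $(n/g)\mathrm{OPT}_1$.*
3. *$\mathrm{OPT}\le k\,\mathrm{OPT}_1$, and $\mathrm{OPT}\le(2k/t)\mathrm{OPT}_t$ for $t\le k$.*

*Proof.* For 1, use singleton parts.

For 2, note that item $c$ contributes at most $\mathrm{val}(V,c)$. Show the best $k$ items of the set to the single part $V$, padding the list if necessary. At most $kn/g$ items have $|V_c|>g$.

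For 3 with $t=1$, keep the induced partition and the items of the best slot, and complete each part's list arbitrarily. For $t\ge2$, move the best $t-1$ slots to the front and make each a phase. The other slots form a last phase with singleton parts. ∎

### 4.2 Few Phases

**Lemma 4.** *Let $n\ge2$, $t\le\min\{k,\sqrt n\}$ and $R=\lceil(n^2/t)^{1/3}\rceil$. Then $\mathrm{OPT}\le106R\cdot\mathrm{OPT}_t$.*

*Proof.* By Lemma 3 we may assume $m\ge kR$. We have $R\ge2$, $tR^3\ge n^2$ and $R^2\ge n$. Put $g=n/R\le R$.

Discard the preferences and the items with $|V_c|>g$, at a cost of at most $(1+R)\mathrm{OPT}_1$. Each user is now in at most $g$ meetings per item and at most $kg$ meetings overall. Each item has at most $g^2/2$ meetings, and there are at most $nkg/2$ meetings in total.

Divide the slots into $t$ phases of length at least $L=\lfloor k/t\rfloor\ge k/(2t)$. It suffices to choose parts of size at most $R$ and give each a list of at most $L$ items, so that no user receives an item twice. The empty slots can then be filled greedily, because the members of a part with an empty slot hold at most $R(k-1)<m$ items between them.

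While an edge has more than $L$ meetings, remove $L$ of them as a *bundle*. The meetings that remain are *leftovers*. We give one construction for each kind.

*Bundles.* The bundles form a multigraph of maximum degree at most $kg/L\le2tR$. Greedy edge coloring splits it into $4tR$ matchings, some possibly empty. Choose $t$ of them uniformly without replacement, one per phase. Unmatched users are singletons.

A meeting $(uv,c)$ in a bundle is selected with probability $1/(4R)$. Keep it unless another selected meeting has item $c$ and contains $u$ or $v$. There are at most $2g$ such competitors, and they lie in other matchings than $(uv,c)$. So a selected meeting is kept with probability at least $1-2g/(4R)\ge1/2$. The kept meetings give valid lists and carry, in expectation, at least a $1/(8R)$ fraction of the bundle weight.

*Leftovers.* Independently in each phase, partition $V$ by a uniform coloring with $T=24tR$ colors. A leftover $(e,c)$ is *safe in phase $i$* if $e$ lies in a part $S$ of that phase and:

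- (a) $|S|\le R$;
- (b) $S$ contains at most $L$ leftovers on edges other than $e$;
- (c) no part of another phase both intersects $S$ and contains a leftover with item $c$.

Condition on $e$ being monochromatic in phase $i$. The expected number of other users in $S$ is at most $n/T\le R/24$. Since $R-1\ge R/2$, condition (a) fails with probability at most $2/24$.

The expected number of leftovers counted in (b) is at most
$$\frac{2kg}T+\frac{nkg}{2T^2}\le\frac{4L}{24}+\frac L{24^2}.$$
So (b) fails with probability at most $5/24$.

In any other phase, the part of a user $v$ contains a leftover with item $c$ with probability at most $\mathbf 1[v\in V_c]\,g/T+g^2/(2T^2)$. The other phases are independent of $S$. Summing over them and over $v\in S$, condition (c) fails with probability at most
$$t\Big[\Big(2+\frac gT\Big)\frac gT+\Big(2+\frac nT\Big)\frac{g^2}{2T^2}\Big]\le\frac3{24}+\frac1{24^2}+\frac{n^3}{24^3t^2R^5}\le\frac4{24}.$$

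Hence each leftover is safe in each phase with probability at least $1/(2T)$.

A part with a safe leftover contains at most $2L$ leftovers. Let it list the items of its $L$ heaviest safe leftovers, or of all of them if there are fewer. By (c), no user receives an item twice. Parts larger than $R$ have empty lists, and we break them into singletons. In expectation we collect at least a $t/(4T)=1/(96R)$ fraction of the leftover weight.

Altogether, $\mathrm{OPT}\le(1+R+8R+96R)\,\mathrm{OPT}_t$. ∎

### 4.3 Many Phases

With many phases, we first make all parts small and then rearrange them without loss.

**Lemma 5.** *If $j$ is an integer with $2\le j\le n$ and $t\ge(\mathrm en/j)^{3j}$, then $\mathrm{OPT}\le5\sqrt{n/j}\cdot\mathrm{OPT}_t$.*

*Proof.* Put $g=\sqrt{nj}$. The items with $|V_c|>g$ contribute at most $\sqrt{n/j}\,\mathrm{OPT}_1$.

Split each subgroup of size $b>j$ uniformly into $\lfloor b/j\rfloor$ parts of size $j$ and a remainder, all keeping the same item. A pair stays together with probability at least
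$$\lfloor b/j\rfloor\,\frac{j(j-1)}{b(b-1)}\ge\frac j{4b}.$$
So some outcome retains at least a fraction $j/(4g)=\frac14\sqrt{j/n}$ of the utility of the items with $|V_c|\le g$. This outcome is a sequence of $k$ partitions. Their parts come from a family of $D=\sum_{i=1}^j\binom ni\le(\mathrm en/j)^j$ sets.

We now use the exchange argument of [5]. Among all sequences of $k$ partitions with the same multiset of parts, choose one with the fewest distinct partitions, say $N$.

Suppose that $2^N>(N+1)^D$. Then two different subsets of these $N$ partitions have the same multiset of parts. Delete their common members. The two subsets have equal size, since every partition covers each user once, so both are nonempty. Repeatedly replace one copy of each partition in the first subset by one copy of each partition in the second. Eventually some partition disappears, which contradicts minimality.

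Hence $N\ln2\le D\ln(N+1)\le D\sqrt N$, and so $N\le2.1D^2\le t$. Place equal partitions consecutively, and give the copies of each set $S$ the items that $S$ had before. Every user sees the same $k$ distinct items as before, and the total earning is unchanged. ∎

*Proof of the upper bound in Theorem 1.* The case $n=1$ is trivial. Lemma 3 gives the bounds $O(k/t)$ and $m/k$. Lemma 4 gives $O(f(n,t))$ for $t\le\sqrt n$.

For $t>\sqrt n$, write $f=f(n,t)$ and let $j=\lfloor n/(16f^2)\rfloor$. If $j<2$, then $\sqrt n=O(f)$, and Lemma 4 with $\lfloor\sqrt n\rfloor$ phases suffices. Otherwise, since $y\ln(\mathrm en/y)$ increases on $(0,n]$,
$$3j\ln\frac{\mathrm en}j\le\frac{3n}{16f^2}\ln(16\mathrm ef^2)\le\frac{15n(1+\ln z)}{16f^2}\le\frac nz\le\ln t.$$
So Lemma 5 applies, and $n/j\le32f^2$. ∎

## 5 Extensions

### 5.1 Exact Constants for Static Subgroups

**Theorem 2.** *For every $k$, $\ \sup_{n,m}\rho_1(n,m,k)=k$. As $n\to\infty$,*
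$$\sup_{m,k}\rho_1(n,m,k)=(1+o(1))\,(3n/4)^{2/3}.$$

*Proof of the first statement.* Lemma 3 gives the upper bound. For the lower bound, take the complete network on $[q]^k$. The items are the axis-parallel lines, with $w_e^c=1$ if $e\subseteq c$ and all other weights zero. Using one direction per slot gives $\mathrm{OPT}\ge kn(q-1)/2$.

A static part of size $s\le q$ earns at most $\binom s2\le s(q-1)/2$. Any $k$ lines have at most $s+k^2$ incidences with a part of size $s$, since two lines share at most one point. So a part with $s>q$ earns at most $s(1+k^2/q)(q-1)/2$. Sum over parts and let $q\to\infty$. ∎

*Proof of the second statement, upper bound.* Scale the weights so that $\mathrm{OPT}_1=k$. Put $g=n^{0.4}$, $\delta=n^{-0.1}$ and $\varepsilon=n^{-0.04}$. Discard from $\mathbf A$, in this order:

- the preferences and the items with $|V_c|>g$;
- the $k$ remaining items of largest total meeting weight;
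- the meetings on edges that still have more than $\delta k$ meetings.

By Lemma 3, the first two steps cost at most $(2+n^{0.6})k$. The second costs at most $k$, so every surviving item has total meeting weight at most 1. The edges of the third step form a graph of maximum degree at most $g/\delta=\sqrt n$. They split into at most $2\sqrt n$ matchings, and the meetings on one matching weigh at most $\mathrm{OPT}_1$. The total cost is thus $O(n^{0.6})k$.

For $y>0$, let $a(y)$ be the weight of the $\lceil ky\rceil$-th heaviest surviving meeting, or 0 if there is none. Put $F(x)=\int_0^xa$ and $W=F(\infty)$. The surviving weight is $kW$. Applying Cauchy–Schwarz to each item gives
$$\int_0^\infty\sqrt{a}\ \le\ \frac1k\sum_c\binom{|V_c|}2^{1/2}\le\frac n{\sqrt2}.\tag{3}$$

Next we show that, for some $\gamma=1+o(1)$ depending only on $n$,
$$F(x)\le\gamma\sqrt x\qquad\text{for all }x\ge n.\tag{4}$$
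Let $M$ consist of the $\lceil kx\rceil$ heaviest surviving meetings, or of all of them if there are fewer. Partition $V$ by a uniform coloring with $T=\lceil\sqrt{(x+1)/(1-2\varepsilon)}\,\rceil\ge\sqrt n$ colors. Fix $(e,c)\in M$, and condition on both ends of $e$ having a given color. We count the meetings of $M$ inside that color class.

The expected number that touch $e$ is at most $\delta k+2kg/T\le3\delta k$. The number disjoint from $e$ has mean at most $|M|/T^2\le(1-2\varepsilon)k$. Only equal or adjacent edges are correlated, so its variance is at most
$$\frac{\delta k\,|M|}{T^2}+\frac{2kg\,|M|}{T^3}\le3\delta k^2.$$
By the inequalities of Markov and Chebyshev, the class contains at most $k$ meetings of $M$ with probability at least $1-3\delta/\varepsilon-3\delta/\varepsilon^2=1-o(1)$. Such a class can display all their items. Therefore $k=\mathrm{OPT}_1\ge(1-o(1))\,kF(x)/T$, which proves (4).

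We now combine (3) and (4). Put $W'=W-\gamma\sqrt n$. We may assume $W'>0$. By (4), $F(x)\le\gamma(\sqrt x+\sqrt n)$ for all $x\ge0$. Since $a$ is nonincreasing,
$$\psi(h):=\int_0^\infty\min\{a,h\}=W-\max_x\,(F(x)-hx)\ge W'-\frac{\gamma^2}{4h}.$$
Let $h_0=\gamma^2/(2W')$. The function $\psi$ is concave and $\psi(0)=0$, so $\psi(h)\ge W'h/(2h_0)$ for $h\le h_0$. Use this bound below $h_0$ and the previous one above it. The identity $\sqrt a=\frac14\int_0^\infty\min\{a,h\}\,h^{-3/2}\,dh$ then gives
$$\frac n{\sqrt2}\ge\frac14\int_0^\infty\psi(h)\,h^{-3/2}\,dh\ge\frac{W'}{4\sqrt{h_0}}\Big(1+2-\frac13\Big)=\frac{2\sqrt2}{3\gamma}\,W'^{3/2}.$$
Hence $W'\le(3\gamma n/4)^{2/3}$, as required. ∎

*Proof of the second statement, lower bound.* We use subgroups of different sizes and equal value. Put $g_i=\lceil2\sqrt i\,\rceil+1$ and $b_i=\binom{g_i}2\ge2i$. Let $N$ be largest with $\sum_{i\le N}g_i\le n$, and let $J=\{i:n^{0.65}\le i\le N\}$. Since $\sum_{i\le N}g_i=\frac43N^{3/2}+O(N)$, we have $|J|=(1-o(1))(3n/4)^{2/3}$.

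On the complete network, fix disjoint sets $B_i$ of sizes $g_i$ for $i\in J$. Create one slot for each permutation $\pi$ of $V$, so $k=n!$. Item $(\pi,i)$ has weight $1/b_i$ on each pair inside $\pi(B_i)$. Users outside these sets see a worthless item $(\pi,0)$ at slot $\pi$. All other weights are zero. Then $\mathrm{OPT}\ge k|J|$.

Fix a part $S$ of size $\sigma n$. For uniform $\pi$, put $X_i=|S\cap\pi(B_i)|$ and $Y_i=\binom{X_i}2/b_i$. For any $h\ge0$, the part earns at most
$$k\Big(h+\sum_{i\in J}\mathbb E(Y_i-h)^+\Big).\tag{5}$$
It suffices to bound (5) by $(1+o(1))\sigma k$, uniformly in $S$, since then $\mathrm{OPT}_1\le(1+o(1))k$.

If $\sigma\le n^{-0.6}$, take $h=\sigma/2$. Since $\Pr[X_i=2]\le b_i\sigma^2$, the events $X_i=2$ contribute at most
$$\sigma^2\sum_{i\ge1}(1-i\sigma)^+\le\sigma/2$$
to the sum in (5). The events $X_i\ge3$ contribute at most
$$\sum_{i\in J}\frac{3\,\mathbb E\binom{X_i}3}{b_i}\le\sigma^3\sum_{i\in J}g_i\le n^{-0.2}\sigma.$$

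If $\sigma>n^{-0.6}$, take $\xi=n^{-0.01}$ and $h=(1+\xi)^2\sigma$. Put $\mu_i=\sqrt\sigma\,g_i$, so that $\mu_i\ge\mathbb EX_i$ and $\mu_i\ge2n^{0.025}$. Since $Y_i\le(X_i/g_i)^2$, the event $Y_i>h$ requires $X_i>(1+\xi)\mu_i$. The Chernoff bound also holds for sampling without replacement [6], so this has probability at most $\exp(-\xi^2\mu_i/3)\le\exp(-n^{0.005}/2)$. As $Y_i\le1$, the sum in (5) is $o(\sigma)$. ∎

### 5.2 Arbitrary Social Networks

The *degeneracy* of $G$ is the largest minimum degree of a subgraph of $G$. A graph of degeneracy $d$ has an acyclic orientation with out-degrees at most $d$. Let $\rho_t(G)$ be the supremum of $\mathrm{OPT}/\mathrm{OPT}_t$ over all $m$, $k$ and weights on $G$.

**Theorem 3.** *Every network $G$ of degeneracy $d\ge1$ satisfies $\rho_t(G)=\Omega(f(d,t))$ for all $t$, with an absolute implied constant. For $t=1$,*
$$\Omega(d^{2/3})\le\rho_1(G)\le2d+1,$$
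*and for every $d$ each of these two bounds is attained up to a constant factor.*

*Proof.* *Lower bound.* Put $R=\lfloor f(d,t)/2\rfloor$. We may assume $d\ge4$ and $R\ge2$. We use Lemma 2 with $d$ in place of $n$, so $\beta=d/R^2$, and we put $g=d/R\ge1$. All weights will be zero outside a subgraph of minimum degree $d$. We may therefore assume that $G$ is this subgraph and has $n$ vertices. Orient it with out-degrees at most $d$.

Create a slot for each coloring $\chi:V\to[R]$ and an item for each of its $R$ classes. An arc $u\to v$ has weight 1 for a class if the class contains $u$, $v$ and at most $3g$ out-neighbors of $u$. All other weights are zero. By Markov's inequality, a uniform coloring gives an arc weight 1 with probability at least $1/(2R)$. There are at least $dn/2$ arcs, so $\mathrm{OPT}\ge kgn/4$.

Fix a set $S$ of size $s\ge1$. For a uniformly random item, let $Y$ be its value for $S$, and let $X\sim\mathrm{Bin}(s,1/R)$ be the number of users of $S$ in its class. Then $Y\le\min\{X^2/2,\,3gX\}$. We claim that
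$$R\,\mathbb E(Y-512\beta s)^+\le3\beta s/t.\tag{6}$$

If $s<1/\beta$, the left side is at most $s^2/(2R)\le\beta s/(2t)$, by Lemma 2.

Otherwise, put $x=32\max\{\sqrt{\beta s},\,s/R\}\ge32$. Whenever $X<x$, we have $Y\le512\beta s$. This always happens if $s<\beta$, so assume $s\ge\beta$ and put $s'=\min\{s,d\}$. The Chernoff bound and Lemma 2 give
$$\Pr[\mathrm{Bin}(s-1,1/R)\ge x-1]\le\Big(\frac{2\mathrm es}{xR}\Big)^{x/2}\le\Big(\frac{s'}{16d}\Big)^{x(s')/4}\le\frac1{tR^2}.$$
Multiplying this probability by $s/R$ gives $\mathbb E[X\,\mathbf 1(X\ge x)]$. So the left side of (6) is at most $3gs/(tR^2)\le3\beta s/t$.

There are $kR$ items, so (6) and Lemma 1 give $\mathrm{OPT}_t\le515\beta kn$. The ratio is at least $R/2060$.

*Upper bound.* The acyclic orientation splits $E$ into $d$ forests, and each forest splits into two star forests. Given a star forest, make each star a part and show it the list of its center in $\mathbf A$. This collects every meeting on that star forest. With Lemma 3 for the preferences, $\mathrm{OPT}\le(2d+1)\mathrm{OPT}_1$.

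*Tightness.* Theorem 1 gives $\rho_1(K_{d+1})=O(d^{2/3})$. For the other bound, take a $d$-regular bipartite graph of girth greater than $d$, for example the bipartite double cover of a graph from [7]. Let $k=d$, and give each edge its own item of weight 1. A proper $d$-edge-coloring gives $\mathrm{OPT}=dn/2$. A static part $S$ collects at most $d$ edges. These form a forest, so the part earns less than $|S|$. The ratio is at least $d/2$. ∎

### 5.3 Subgroup Changes

The *edit distance* of [1] charges one unit whenever two friends share a subgroup at one slot and are separated at the next.

**Corollary 1.** *For each fixed $a\ge0$, there are instances with $n$ users and polynomially many slots and items in which every configuration of total edit distance at most $n^a$ has utility $O_a(\mathrm{OPT}/\sqrt n)$.*

*Proof.* On the complete network, a change of the induced partition either costs at least one unit or reduces the number of subgroups. So at most $n-1$ free changes occur in a row, and the configuration has at most $t=n(\lfloor n^a\rfloor+1)$ phases. Apply Theorem 1 with $k=t\lceil\sqrt n\rceil$ and $m=k\lceil\sqrt n\rceil$, noting that $f(n,t)=\Theta_a(\sqrt n)$. ∎

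## 6 Conclusion

We have determined, up to an absolute constant, the worst-case value of regrouping in SVGIC. When slots and items are plentiful, the best static partition can lose a factor asymptotic to $(3n/4)^{2/3}$. About $\sqrt n$ phases achieve the same order of guarantee as any polynomial number, and a constant guarantee requires exponentially many. These are worst-case results and do not estimate the loss on typical shopping data. The leading constants for $t>1$ and the price under the subgroup size cap of [1] remain open.
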